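# Rare Categories Cost a Squared Logarithm: Multicalibration Uniform Convergence Beyond VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenberg, Bhattacharjee, Fawaz and Jha derive multicalibration uniform convergence bounds from sample complexities for Empirical Risk Minimization (ERM), and ask for sharp lower bounds. Their VC and Rademacher bounds grow as $\psi^{-2}$, where $\psi$ is the frequency of a prediction within a group. We determine how far this can be improved when the ERM bound holds on every subpopulation down to a given size. At fixed accuracy, with subpopulations a small constant fraction of the size of a category, the answer is $\psi^{-1}\log^2(1/\psi)$. This is one logarithm more than VC classes need. The lower bound is an explicit noiseless example built from Lagrangian subspaces over $\mathbb F_2$. The upper bound assumes nothing about VC dimension. The two agree up to absolute constants in all parameters.

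## 1 Introduction

A fairness audit must judge a classifier on parts of the population that are poorly represented in the data. Multicalibration [2] is a standard criterion for such audits. It compares predictions with outcomes on each *category*, meaning the members of one group who receive one prediction. When the classifier is chosen from the same data, these comparisons must be accurate for the whole predictor class at once.

Rosenberg et al. [1] obtain such guarantees by reparametrizing ERM bounds, which may be distribution specific. Their reduction treats two kinds of rarity differently. A group of frequency $\gamma$ costs a factor $1/\gamma$. A prediction of frequency $\psi$ is handled by calling the ERM bound at accuracy $\psi\epsilon/3$, which typically costs $1/\psi^2$.

The ERM bounds they use depend on quantities, such as VC dimension or the radius of a kernel, that conditioning on a subpopulation cannot increase. A category is a subpopulation too. Could a rare prediction then be charged like a rare group? The difficulty is that categories depend on the predictor, and hence on the sample. For VC classes this dependence costs a factor $\log(1/\psi)$ [4]. We show that for general ERM bounds it costs $\log^2(1/\psi)$.

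Our contributions are the following.

1. We construct a class whose risks converge quickly on every subpopulation, down to sizes well below that of a category, but whose calibration errors need order $\psi^{-1}\log^2(1/\psi)$ samples.
2. We prove that no class is worse. This gives the optimal reparametrization, including its dependence on the size of the subpopulations.
3. We apply the result to VC classes, kernel SVMs and ReLU networks. We also show that a different estimator avoids the second logarithm when the feature distribution is known.

## 2 Background

An *instance* consists of a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, a class $\mathcal H$ of predictors $\mathcal X\to\{0,1\}$, and a finite family $\mathsf G$ of possibly overlapping groups $g\subseteq\mathcal X$ of positive mass. We take classes to be countable to avoid measurability questions. We write $\mathcal D_g$ for $\mathcal D$ conditioned on $x\in g$, and $\mathrm{err}_Q$, $\mathrm{err}_S$ for the zero-one risk on a distribution $Q$ and a sample $S$. Sample points are counted with multiplicity. The letters $C,c$ denote positive absolute constants that may change between uses.

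**Definition 1 (ERM Sample Complexity).** $m_{\mathcal H,Q}(\epsilon,\delta)$ is the least $m\ge1$ such that, for all $n\ge m$,
$$\Pr_{S\sim Q^n}\Big[\sup_{h\in\mathcal H}|\mathrm{err}_S(h)-\mathrm{err}_Q(h)|>\epsilon\Big]\le\delta .$$

**Definition 2 (Calibration Error).** The true calibration error is
$$\mathrm{cal}(h,g,\hat y)=\hat y-\mathbb E[y\mid x\in g,\ h(x)=\hat y].$$
The empirical error $\widehat{\mathrm{cal}}$ replaces the expectation by the average over the sample points in the category. It is zero if there are none.

**Definition 3 (Multicalibration Sample Complexity).** $m^{\mathrm{mc}}(\epsilon,\delta,\gamma,\psi)$ is the least $m$ with the following property. For every sample size $N\ge m$, with probability at least $1-\delta$, we have $|\widehat{\mathrm{cal}}-\mathrm{cal}|\le\epsilon$ for all $(h,g,\hat y)$ such that $\Pr[x\in g]\ge\gamma$ and $\Pr[h(x)=\hat y\mid x\in g]\ge\psi$.

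These are the conventions used in the proof of the main theorem of [1], which reads
$$m^{\mathrm{mc}}(\epsilon,\delta,\gamma,\psi)\le\max_{g\in\mathsf G}\frac2\gamma\, m_{\mathcal H,\mathcal D_g}\Big(\frac{\psi\epsilon}3,\frac{\delta}{8|\mathsf G|}\Big).\tag{1}$$

We instead use ERM bounds at constant accuracy, on smaller populations. Fix $\eta=1/2000$.

**Definition 4 (Subpopulation Sample Complexity).** A distribution $Q$ is a *$\beta$-subpopulation* of $g$ if $\beta Q\le\mathcal D_g$ as measures. We let $d_\beta$ be the supremum of $m_{\mathcal H,Q}(\eta,\eta)$ over all $\beta$-subpopulations of all groups.

For example, conditioning $\mathcal D_g$ on an event of probability at least $\beta$ gives a $\beta$-subpopulation. A class of VC dimension $v\ge1$ has $m_{\mathcal H,Q}(\epsilon,\delta)\le C(v+\log(1/\delta))/\epsilon^2$ for every $Q$ [5, Theorem 6.8]. Thus $d_\beta\le Cv$ for every $\beta$. In general $d_\beta$ depends on the distribution, and it can be small when the VC dimension is infinite.

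## 3 The Limits of Reparametrizing ERM Bounds

Our main theorem gives the best multicalibration bound that follows from a bound on $d_\beta$.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\epsilon,\delta,\psi\in(0,c_0]$, $\gamma\in(0,1/2]$ and $0<\beta\le c_0\psi\epsilon$. Let $K\ge1$ and $d\ge1/c_0$ be integers. The supremum of $m^{\mathrm{mc}}(\epsilon,\delta,\gamma,\psi)$ over instances with $|\mathsf G|\le K$ and $d_\beta\le d$ is*
$$\Theta\left(\frac{d\log(1/\psi)+\log(K/\delta)}{\gamma\psi\epsilon^2}+\frac{d\log^2(1/\psi)}{\gamma\psi\epsilon\,\log(\psi\epsilon/\beta)}\right).\tag{2}$$
*The implied constants are absolute.*

Throughout, we write $L=\log(1/\psi)$ and $T=\psi\epsilon/\beta$.

**Proof Ideas:** The symplectic space $\mathbb F_2^{2s}$ has roughly $2^{s^2/2}$ Lagrangian subspaces, each of mass $2^{-s}$. These are the error sets of our predictors. On a subpopulation much larger than one subspace, orthogonality behaves like a random graph. A small sample therefore has few pairwise orthogonal points, and risks converge after a number of samples independent of $s$. On a large sample, however, some subspace captures order $s^2$ points, many times its expected share. Taking $s$ of order $L$ gives the lower bound.

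For the upper bound, suppose that a set of small mass captures too many sample points. We reveal a few of these points at random. Conditioned on them, the next $d$ points are close in relative entropy to independent draws from one distribution. A counting argument shows that most of this distribution is a subpopulation, on which the ERM bound gives a contradiction. Chaining finishes the argument. Full proofs appear in Appendices A and B.

The second term of (2) dominates when $\epsilon L$ is large compared with $\log T$. For fixed $\epsilon,\delta,K$ and $T$, the rate is
$$\Theta\Big(\frac{d\log^2(1/\psi)}{\gamma\psi}\Big).$$
At fixed $\epsilon$, recovering a single logarithm requires ERM bounds on subpopulations polynomially smaller than the categories.

One might suspect that the extra logarithm comes from fixing $\eta$. Almost all of it survives when the class obeys the VC bound at every accuracy and every confidence.

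**Theorem 2.** *Let $d\ge1$ be an integer, $0<\psi\le\epsilon\le c_0$, $\gamma\in(0,1]$ and $\beta=\psi\epsilon/L$. There is an instance with one group and a predictor of zero risk in which every $\beta$-subpopulation $Q$ satisfies*
$$m_{\mathcal H,Q}(\epsilon',\delta')\le C\,\frac{d+\log(1/\delta')}{\epsilon'^2}\qquad\text{for all }\epsilon',\delta'\in(0,1),$$
*and yet*
$$m^{\mathrm{mc}}(\epsilon,1/3,\gamma,\psi)\ge\frac{c\,d}{\gamma\psi\epsilon}\left(\frac{\log(1/\psi)}{\log\log(1/\psi)}\right)^2 .$$

The restriction on $\beta$ in Theorem 1 is necessary up to a constant factor.

**Proposition 3.** *If $\epsilon,\delta,\psi\le c_0$ and $4\psi\epsilon/\eta^2\le\beta\le1$, then $m^{\mathrm{mc}}(\epsilon,\delta,\gamma,\psi)$ is unbounded over instances with one group and $d_\beta=1$.*

### 3.1 Illustrative Examples

We consider three kinds of information that a practitioner may have. Details are in Appendix C.

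#### Scenario 1: VC Dimension

For classes of VC dimension at most $v$, we may let $\beta\to0$. The worst-case sample complexity is
$$\Theta\Big(\frac{v\log(1/\psi)+\log(K/\delta)}{\gamma\psi\epsilon^2}\Big),$$
in place of the $\psi^{-2}$ bounds of [1, 3]. We record this case as a benchmark. Its upper bound also follows from [4], and its lower bound is a standard Fano argument.

#### Scenario 2: Rademacher Complexity and Margins

Let $\mathcal H=\{\mathbb 1[f>0]:f\in\mathcal F\}$. Suppose $\mathcal F$ has Rademacher complexity $O(W/\sqrt m)$ on every $m$ points, with $W\ge1$. Examples are RBF kernel machines of norm at most $W$, and two-layer ReLU networks $\sum_j a_j\max(0,w_j\cdot x)$ on the unit ball with $\sum_j|a_j|\|w_j\|\le W$.

If $\mathcal D_g(|f|<1)\le\eta\beta/2$ for all $f$ and $g$, then $d_\beta=O(W^2)$. The bound (2) is therefore nearly linear in $1/\psi$ even if the margin fails on a $c\psi\epsilon$ fraction of each group. Under a hard margin, as in the kernel class of [1], it becomes
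$$O\Big(\frac{W^2\log(1/\psi)+\log(K/\delta)}{\gamma\psi\epsilon^2}\Big).$$
This is sharp for RBF machines in high dimension when $W^2\ge10$.

#### Scenario 3: A Known Feature Distribution

Suppose that the distribution of $x$ is known and any estimator of calibration error is allowed. Under the hypotheses of Theorem 1, the first term of (2) is then necessary and sufficient. The empirical calibration error can thus be suboptimal by a factor of order $\log(1/\psi)$ in this setting.

## 4 Related Work

### 4.1 Multicalibration Error

Shabat et al. [3] initiated the study of multicalibration uniform convergence. Their bounds are linear in $1/\psi$ for finite classes and quadratic for classes of finite graph dimension. They also prove the lower bound $\Omega(\log(1/\delta)/(\gamma\psi\epsilon^2))$. Rosenberg et al. [1] extend the quadratic bound to the reduction (1). Collina et al. [6] determine, up to logarithms, the sample complexity of *learning* a multicalibrated predictor. That problem does not involve estimating the errors of all members of a given class.

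### 4.2 Relative Deviation Bounds

The closest earlier result is due to Li, Long and Srinivasan [4]. For VC dimension $v$, they show that $O((v\log(1/\psi)+\log(1/\delta))/(\psi\epsilon^2))$ samples estimate every set of mass at least $\psi$ to relative error $\epsilon$. Related work treats conditional risks [7], distribution-dependent refinements [8, 9], VC-subgraph classes [10] and margins [11]. These results use combinatorial dimensions, covering numbers or localized complexities. Our upper bound uses only the number $d_\beta$, and our example shows that the bound of [4] is false with $d_\beta$ in place of $v$.

### 4.3 Subpopulations and Proof Techniques

Our subpopulations are those of Hashimoto et al. [12], and are called smooth distributions in [13]. Orthogonality graphs over $\mathbb F_2$ are classical pseudorandom graphs with large cliques [14]. Conlon and Ferber [15] use random subsets of them in Ramsey theory. Lemma 8 is a probabilistic representation in the spirit of Beimel et al. [16]. Lemma 10 combines the conditioning argument of Raghavendra and Tan [17] with the union bound from sample compression [18].

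## 5 Conclusion and Future Work

We determined the multicalibration sample complexity that follows from ERM bounds on subpopulations. The quadratic dependence on $1/\psi$ can be removed, but a squared logarithm remains. Three questions are left open. Can the second logarithm be avoided by an estimator that does not know the feature distribution? Is some $\log\log$ loss in Theorem 2 necessary? What is the corresponding rate for real-valued predictions?

## Appendix A: Proofs of the Lower Bounds

In the appendices we use the standard symmetrization, contraction, Chernoff, Bernstein and McDiarmid inequalities [20]. The constant $c_0$ is chosen after all other constants.

### A.1 Lagrangian Subspaces

Equip $V=\mathbb F_2^{2s}$ with the symplectic form $[x,x']=\sum_{i\le s}(x_ix'_{s+i}+x_{s+i}x'_i)$. A *Lagrangian* is an $s$-dimensional subspace on which the form vanishes. There are at most $2^{2s^2}$ of them. For a sample in $V$, let $\omega$ be the largest number of its points that lie in one Lagrangian.

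**Lemma 4.** *Let $r\ge4$ be an integer and $\lambda=r^{-5\log_2r}$. Let $Q$ be a distribution on $V$ with $\max_xQ(x)\le\lambda2^{-s}$. Then $m$ independent draws from $Q$ satisfy $\mathbb E\,\omega\le12(\sqrt m+m/\sqrt r)$.*

*Proof.* The matrix $M(x,x')=(-1)^{[x,x']}$ has orthogonal rows, so its operator norm is $2^s$. For independent $x,x'\sim Q$ and any $f,f':V\to\{\pm1\}$,
$$|\mathbb E\,f(x)M(x,x')f'(x')|\le2^s\sum_xQ(x)^2\le\lambda .$$
The probability that $j$ draws are pairwise orthogonal is $\mathbb E\prod_{a<b}\frac{1+M(x_a,x_b)}2$. Expand this product. In each nonconstant monomial, choose one factor and condition on the other $j-2$ points. The display bounds the expectation of the monomial by $\lambda$. Hence the probability is at most $2^{-\binom j2}+\lambda$.

For $1\le m\le r$, put $j=\lceil2\log_2m\rceil+3$. Then $m^j2^{-\binom j2}\le2^{-j}\le1/m$. Also $m^j\lambda\le1/m$, since $j+1\le5\log_2r$. Thus $\Pr[\omega\ge j]\le2/m$, and $\mathbb E\,\omega\le j+1\le6\sqrt m$. For $m>r$, split the sample into at most $2m/r$ parts of size at most $r$, and use the subadditivity of $\omega$. ∎

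**Lemma 5.** *Let $s\ge20$, $1\le k\le n$ and $R=k2^s/n$. Suppose $k\log_2(1+R)\le s^2/16$ and $kR\le2^{s/2}/100$. Then $n$ independent uniform points of $V$ satisfy $\Pr[\omega\ge k]\ge0.9$.*

*Proof.* Let $U,U'$ be independent uniform Lagrangians, and let $J=\dim(U\cap U')$. By Witt's theorem, the symplectic group acts transitively on ordered $j$-tuples of linearly independent, pairwise orthogonal vectors. So $U$ contains a given such tuple with probability
$$\prod_{i=0}^{j-1}\frac{2^s-2^i}{2^{2s-i}-2^i}=\prod_{i=0}^{j-1}\frac1{2^{s-i}+1}\le2^{-sj+j(j-1)/2}.$$
The space $U'$ has at most $4\cdot2^{j(s-j)}$ subspaces of dimension $j$. Hence $\Pr[J\ge j]\le4\cdot2^{-j(j+1)/2}$.

Let $X$ count the pairs consisting of a Lagrangian and a set of $k$ indices whose points lie in it. For independent uniform $k$-subsets $I,I'$ of $[n]$,
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\,2^{J|I\cap I'|}\le\mathbb E\big(1+R2^{J-s}\big)^k .$$
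The inequality uses $\mathbb Ez^{|I\cap I'|}\le\sum_i\binom ki(z-1)^i(k/n)^i$ for $z\ge1$. Splitting according to whether $J\le s/2$, the right side is at most
$$e^{kR2^{-s/2}}+4\cdot2^{-s^2/8}(1+R)^k\le e^{0.01}+4\cdot2^{-s^2/16}<10/9 .$$
Finally, $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

### A.2 The Hard Instance

Fix integers $v\ge1$ and $r\ge4$, and suppose $T\ge1$. Put
$$\lambda=r^{-5\log_2r},\qquad s=\lceil\log_2(1/(\lambda^2\beta))\rceil\ge L,\qquad \zeta=\log T+\log^2r .$$

The only group is $g=\{x_*\}\cup([v]\times V)$, of mass $\gamma$. Under $\mathcal D_g$, the point $x_*$ has mass $\psi$ and label $1$. The remaining mass is uniform on $[v]\times V$ and has label $0$. The mass outside $g$ sits on one point with label $0$.

The predictors are the indicators of the sets $\{x_*\}\cup B$. Here $B$ is either empty or equal to $\bigcup_i\{i\}\times U_i$ for Lagrangians $U_1,\dots,U_v$. The error set of such a predictor is $B$, and $\mathcal D_g(B)\le\lambda^2\beta$. Both of its predictions have frequency at least $\psi$ in $g$.

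**Lemma 6.** *(a) For every $\beta$-subpopulation $Q$ and $S\sim Q^m$,*
$$\mathbb E\sup_h|\mathrm{err}_S(h)-\mathrm{err}_Q(h)|\le12\sqrt{v/m}+14/\sqrt r .$$
*(b) There is an absolute $c_1>0$ such that, if $\zeta\le c_1L$, then*
$$m^{\mathrm{mc}}(\epsilon,1/3,\gamma,\psi)\ge \frac{c\,vL^2}{\gamma\psi\epsilon\,\zeta}.$$

*Proof.* (a) Every true risk is at most $\lambda^2$. The blocks $\{i\}\times V$ of $Q$-mass less than $\lambda/v$ have total mass at most $\lambda$. Conditioned on any other block, each point has probability at most $1/(\beta4^s\lambda)\le\lambda2^{-s}$.

Condition on the numbers $m_i$ of sample points in the blocks, and apply Lemma 4 to each block of mass at least $\lambda/v$. Since $\sum_i\sqrt{m_i}\le\sqrt{vm}$, the largest empirical risk has expectation at most $\lambda+12\sqrt{v/m}+12/\sqrt r$. Now use $\lambda+\lambda^2\le2/\sqrt r$.

(b) For a constant $c_2$ chosen below, set
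$$k=\lfloor c_2L^2/\zeta\rfloor,\qquad n=\lfloor k/(100\psi\epsilon)\rfloor,\qquad N=\lceil4vn/\gamma\rceil .$$
Whenever $k\ge1$, we have $n\ge\max\{k,10\}$ and $R=k2^s/n\le400T/\lambda^2$. So $\log_2(1+R)\le C_1\zeta$ for an absolute $C_1\ge1$. Take $c_2=1/(16C_1)$, which gives $k\log_2(1+R)\le s^2/16$.

Since $\zeta\ge1$, we have $L\ge1/c_1$. For small enough $c_1$ it follows that $k\ge1$, $s\ge20$ and $kR\le L^22^{C_1c_1L}\le2^{s/2}/100$. Thus Lemma 5 applies.

Draw $N$ points from $\mathcal D$. A given block expects at least $2n$ of them, so it receives at least $n$ with probability at least $1-e^{-n/4}\ge0.9$. It therefore has $\omega\ge k$ with probability at least $0.8$. By Markov's inequality, at least half of the blocks have $\omega\ge k$ with probability at least $0.6$. The point $x_*$ expects at most $5\psi vn$ draws, so it receives at most $20\psi vn$ with probability at least $3/4$.

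Both events hold with probability at least $0.35$. Then some $B$ contains at least $vk/2\ge50\epsilon\psi vn$ sample points. Its predictor satisfies
$$\widehat{\mathrm{cal}}(h,g,1)\ge\frac{50\epsilon}{50\epsilon+20}>2\epsilon,\qquad \mathrm{cal}(h,g,1)\le\frac{\lambda^2\beta}{\psi}\le\epsilon .$$
Hence $m^{\mathrm{mc}}(\epsilon,1/3,\gamma,\psi)>N$. ∎

### A.3 The First Term of (2)

The bounds in this subsection apply to every estimator, even one that knows the feature distribution. We use Fano's inequality in the following form [19]. Suppose $\theta$ is uniform, and each fixed guess is acceptable with probability at most $\pi$. Then a guess computed from $S$ is acceptable with probability at most $(I(\theta;S)+\log2)/\log(1/\pi)$.

Let $b\ge4$ and $v\log_2 b\ge16$. Give each point of $[v]\times[b]$ mass $\alpha/v$. For $\theta\in[b]^v$, let $A_\theta=\{(i,\theta_i):i\in[v]\}$. Under $\mathcal D_\theta$, labels have mean $1/2+8\epsilon$ on $A_\theta$ and mean $1/2$ elsewhere.

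Suppose that, under every $\mathcal D_\theta$, $N$ samples estimate the label means of all the sets $A_{\theta'}$ within $\epsilon$ with probability at least $1/2$. On that event, the $\theta'$ with the largest estimate agrees with $\theta$ in at least $3v/4$ places. A fixed guess does so with probability at most $2^vb^{-3v/4}\le b^{-v/4}$. Comparison with the distribution whose labels are all fair gives $I(\theta;S)\le256N\alpha\epsilon^2$. Therefore
$$N\ge c\,v\log b/(\alpha\epsilon^2).\tag{3}$$

We use three constructions. In each, any leftover mass sits on a point outside all groups.

1. Take the single group $[v]\times[b]$ of mass $\gamma$, with $b=\lfloor1/\psi\rfloor$, and let $\mathcal H=\{\mathbb 1_{A_\theta}\}$. This class has VC dimension $v$, so we may take $v=\lfloor d/C\rfloor$. Since $\alpha=\gamma/b\le2\gamma\psi$, (3) gives $c\,dL/(\gamma\psi\epsilon^2)$.

2. If $K\ge4^8$, take $b=4$, $v=\lfloor\log_4K\rfloor$ and $\alpha=\gamma\psi$. Add a point $x_0$ of mass $\gamma(1-\psi)$. The groups are the sets $A_\theta\cup\{x_0\}$, and the only predictor is $\mathbb 1_{[v]\times[4]}$. Then (3) gives $c\log K/(\gamma\psi\epsilon^2)$. For smaller $K$, the first construction already gives this.

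3. As in [3], take one predictor and one group of mass $\gamma$, with a category of mass $\gamma\psi$ whose label mean is either $1/2$ or $1/2+8\epsilon$. An accurate estimate distinguishes the two cases. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12\exp(-256N\gamma\psi\epsilon^2)$. So $N\ge c\log(1/\delta)/(\gamma\psi\epsilon^2)$.

### A.4 Completing the Proofs

*Proof of the lower bound in Theorem 1.* Appendix A.3 gives the first term. For the second, choose a constant $r$ with $14/\sqrt r\le\eta^2/2$, and let $v=\lfloor\eta^4d/576\rfloor\ge1$. Lemma 6(a) and Markov's inequality give $d_\beta\le d$. Here $\zeta\le C\log T$. If $\zeta\le c_1L$, Lemma 6(b) gives the second term. Otherwise $\log T\ge cL$, and the second term is at most a constant times the first. ∎

*Proof of Theorem 2.* Take $v=d$ and $r=\lceil L^4\rceil$. Then $\zeta\le C\log^2L\le c_1L$, and Lemma 6(b) gives the lower bound.

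For $m\le dr$, Lemma 6(a) bounds the expected uniform deviation by $26\sqrt{d/m}$. Now let $m>dr$. We have $s\le CL$ and $\log|\mathcal H|\le Cds^2$, and every loss has variance at most $\lambda^2$ under $Q$. Bernstein's maximal inequality bounds the expected deviation by
$$C\big(\lambda s\sqrt{d/m}+ds^2/m\big)\le C\sqrt{d/m},$$
because $\lambda s\le C$ and $s^2\sqrt{d/m}\le s^2/\sqrt r\le C$. McDiarmid's inequality now gives the stated ERM bound. ∎

*Proof of Proposition 3.* Within a group of mass $\gamma$, give $x_*$ conditional mass $\psi$ and label $1$. Spread conditional mass $4\psi\epsilon$ evenly over $8N$ points with label $0$. Put the rest on one more point with label $0$. The predictors are the indicators of $\{x_*\}\cup B$, where $B$ is any subset of the $8N$ points.

A $\beta$-subpopulation gives these points mass at most $\eta^2$, so $d_\beta=1$ by Markov's inequality. Given $N$ samples, let $B$ consist of the sampled points among the $8N$. Its predictor has $\mathrm{cal}(h,g,1)\le\epsilon/2$. However, $\widehat{\mathrm{cal}}(h,g,1)\to4\epsilon/(1+4\epsilon)>2\epsilon$ in probability as $N\to\infty$. ∎

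## Appendix B: Proof of the Upper Bound

Fix a group $g$ and a prediction $\hat y$. Let $P$ be the feature marginal of $\mathcal D_g$. Put $\mathcal A=\{h^{-1}(\hat y):h\in\mathcal H\}$ and $\Delta=\{A\triangle A':A,A'\in\mathcal A\}$. Balls are taken in the distance $P(A\triangle A')$. By assumption, $d\ge\max\{d_\beta,\eta^{-2}\}$.

### B.1 Local Covers

**Lemma 7.** *Let $Q$ be a distribution on $\mathcal X$ with $\beta Q\le P$, and let $\widehat Q$ be the empirical measure of $d$ draws. Then $\mathbb E\sup_{B\in\Delta}|\widehat Q(B)-Q(B)|\le1/50$.*

*Proof.* Attach labels according to their conditional law under $\mathcal D_g$. This gives a $\beta$-subpopulation, so the expected uniform deviation of the risks is at most $2\eta$. By desymmetrization, the loss class has Rademacher complexity
$$\mathbb E\sup_f\frac1d\sum_i\sigma_if(x_i,y_i)\le4\eta+d^{-1/2}\le5\eta .$$
The loss equals $y+(1-2y)h(x)$, so $\mathcal H$ has the same complexity. By contraction, the functions $|h-h'|$ have complexity at most $10\eta$. Symmetrization bounds each expected one-sided deviation over $\Delta$ by $20\eta$. Both deviations are nonnegative since $\emptyset\in\Delta$, so their maximum has expectation at most $40\eta=1/50$. ∎

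**Lemma 8.** *Every nonempty $\mathcal B\subseteq\Delta$ carries a probability distribution $\Pi$ with the following property. If $b\ge\beta$, and $Q$ is a distribution with $bQ\le P$ and $Q(B)=1$ for some $B\in\mathcal B$, then*
$$\Pi\{B':Q(B')\ge0.95\}\ge b^d/2 .$$

*Proof.* Enumerate $\mathcal B$. Map each $d$-tuple of points to the first member containing all of them, or to a fixed member if there is none. Let $\Pi$ be the image of $P^d$ under this map. Under $Q^d$, a containing member exists almost surely. By Lemma 7 and Markov's inequality, the selected member has $Q$-mass at least $0.95$ with probability at least $1/2$. Finally, $P^d\ge b^dQ^d$. ∎

**Lemma 9.** *For $2\beta\le\rho\le4$, every ball of radius $\rho$ in $\mathcal A$ is covered by at most $21(4/\rho)^d$ balls of radius $\rho/2$ centered in it.*

*Proof.* The center $A_0$ covers the sets within distance $\rho/2$. Divide the others into ten layers, on each of which $P(A\triangle A_0)$ varies by at most $\rho/20$. Fix a nonempty layer, and apply Lemma 8 to the family $\mathcal B$ of its sets $A\triangle A_0$.

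For $B\in\mathcal B$, take $Q=P(\cdot\mid B)$ and $b=\rho/2$. If $B'\in\mathcal B$ has $Q(B')\ge0.95$, then $P(B\setminus B')\le\rho/20$, and hence $P(B'\setminus B)\le\rho/10$. So the ball of radius $\rho/4$ around $B$ has $\Pi$-mass at least $(\rho/2)^d/2$.

A subfamily with pairwise distances greater than $\rho/2$ therefore has at most $2(2/\rho)^d$ members. A maximal such subfamily covers the layer, since $A\mapsto A\triangle A_0$ preserves distances. ∎

### B.2 Sets of Small Mass

**Lemma 10.** *Let $0<u<1$, $\ell=\log(1/u)$ and $1\le\tau\le\min\{\ell,\log(u/\beta)\}$. Let $w$ be an integer with*
$$w\ge\max\{220un,\ 6d\ell^2/\tau\}.$$
*With probability at least $1-e^{-w}$ over $n$ draws from $P$, every $B\in\Delta$ with $P(B)\le u$ contains fewer than $50w$ sample points.*

*Proof.* Put $\mathcal B=\{B\in\Delta:P(B)\le u\}$, $b=ue^{-\tau}\ge\beta$ and $k=50w$. Note that $w\ge6d\ell\ge6$, and that
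$$\binom nw(4u)^w\le(4eun/w)^w\le e^{-3w}.\tag{4}$$

Let $E$ be the event that some member of $\mathcal B$ contains $k$ sample points. Suppose, for a contradiction, that $\Pr(E)>e^{-w}$. Condition on $E$. Take the lexicographically first set of $k$ indices whose points lie in a common member of $\mathcal B$. List these points in uniformly random order as $Z_1,\dots,Z_k$. Their law $\mu$ is exchangeable, and
$$\mu\le e^w\binom nkP^k\le u^{-k}P^k .$$
We will use twice that an event of unconditional probability at most $e^{-2w}$ has probability at most $e^{-w}$ given $E$.

Choose a bounded symmetric density $f_k$ of $\mu$ with respect to $P^k$. Obtain $f_t$ by integrating out $k-t$ coordinates. The conditional law $Q_t$ of $Z_{t+1}$ given $Z_1,\dots,Z_t$ has density $q_t=f_{t+1}/f_t$, which we set to $1$ where $f_t=0$. For every value of the $t$ conditioning points, $q_t$ is a probability density and does not depend on their order. By exchangeability, each $Z_i$ with $i>t$ has conditional law $Q_t$.

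**Step 1: choosing how many points to reveal.** Let $\kappa_t=\mathbb E\,\mathrm{KL}(Q_t\|P)\ge0$. The chain rule gives $\sum_{t<k}\kappa_t\le k\ell$. Exchangeability gives $\kappa_{t+1}-\kappa_t=\mathbb E\,\mathrm{KL}(Q_{t+1}\|Q_t)\ge0$. Hence $\kappa_w\le50\ell/49$.

Since $\lceil5\ell\rceil d\le6d\ell\le w$, some $t\in\{0,d,\dots,(\lceil5\ell\rceil-1)d\}$ has $\kappa_{t+d}-\kappa_t\le10/49$. Fix this $t$. Let $\mu_t$ be the conditional law of $(Z_{t+1},\dots,Z_{t+d})$ given $Z_1,\dots,Z_t$. The chain rule and exchangeability give
$$\mathbb E\,\mathrm{KL}(\mu_t\|Q_t^d)=\sum_{i=0}^{d-1}(\kappa_{t+i}-\kappa_t)<d/4 .\tag{5}$$

We also need the following observation. Let $F_1,\dots,F_M$ be sets determined by $Z_1,\dots,Z_t$. Suppose that, with probability at least $1-e^{-w}$, none of them contains $w$ of the points $Z_{t+1},\dots,Z_k$. The number $Q_t(F_j)$ is the conditional expectation of the fraction of these points in $F_j$. So Jensen's inequality gives
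$$\mathbb E\max_jQ_t(F_j)\le\frac w{k-t}+e^{-w}\le\frac1{49}+e^{-6}<\frac1{40}.\tag{6}$$

**Step 2: most of $Q_t$ is a subpopulation.** Let $F=\{x:q_t(x)>1/(4b)\}$. Then $P(F)\le4b$, whatever the conditioning points are.

Suppose $F$ contains $w$ of the later points. Then the original sample has disjoint index sets of sizes $t$ and $w$ such that the points of the second lie in the set $F$ defined by the points of the first. Unconditionally, this has probability at most
$$\binom nt\binom nw(4u)^we^{-\tau w}\le e^{-2w}.$$
Here we used (4) and $\binom nt\le u^{-t}e^{un}\le e^{\tau w+w}$, which holds because $t\ell\le6d\ell^2\le\tau w$. By (6) and Markov's inequality,
$$\Pr[Q_t(F)>1/10]\le1/4 .\tag{7}$$

**Step 3: no member of $\mathcal B$ is heavy outside $F$.** Let $M=\lceil2b^{-d}\rceil\le3e^{2d\ell}\le e^w$, and fix $B_1,\dots,B_M\in\mathcal B$. By (4), the unconditional probability that one of them contains $w$ sample points is at most $e^{-2w}$. Thus (6) gives $\mathbb E\max_jQ_t(B_j)\le1/40$.

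This remains true if the $B_j$ are drawn independently from the distribution $\Pi$ of Lemma 8, independently of the sample. Suppose that $Q_t(B\setminus F)>1/4$ for some $B\in\mathcal B$. Then $Q=Q_t(\cdot\mid B\setminus F)$ satisfies $bQ\le P$ and $Q(B)=1$. By Lemma 8, with probability at least $1-(1-b^d/2)^M>1/2$, some $B_j$ has $Q_t(B_j)\ge0.95/4>1/5$. Consequently
$$\Pr\big[Q_t(B\setminus F)>1/4\text{ for some }B\in\mathcal B\big]\le1/4 .\tag{8}$$

**Step 4: the contradiction.** With probability at least $1/2$, neither of the events in (7) and (8) occurs. Fix such $Z_1,\dots,Z_t$, and let $Q'=Q_t(\cdot\mid F^c)$. Then $\beta Q'\le P$, and $Q'(B)\le5/18$ for all $B\in\mathcal B$. The total variation distance between $Q'$ and $Q_t$ is at most $1/10$.

Let $\phi(z_1,\dots,z_d)$ be the largest fraction of the points $z_i$ that lie in one member of $\mathcal B$. Changing one point changes $\phi$ by at most $1/d$. Lemma 7 for $Q'$ and a coordinatewise coupling give
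$$\mathbb E_{Q_t^d}\,\phi\le\frac5{18}+\frac1{50}+\frac1{10}<\frac12 .$$
By McDiarmid's inequality, $Q_t^d(\phi=1)\le e^{-d/2}$. But $\mu_t(\phi=1)=1$ almost surely, because all the $Z_i$ lie in one member of $\mathcal B$. Hence $\mathrm{KL}(\mu_t\|Q_t^d)\ge d/2$ with probability at least $1/2$. This contradicts (5). ∎

### B.3 Chaining

*Proof of the upper bound in Theorem 1.* Put $\Lambda=dL+\log(K/\delta)$. Draw $n$ points from $\mathcal D_g$, where
$$n\ge n_0:=\frac{C_*}{\psi}\Big(\frac\Lambda{\epsilon^2}+\frac{dL^2}{\epsilon\log T}\Big)$$
and $C_*$ is a large constant. Let $\nu$ be the empirical measure minus $\mathcal D_g$. We will show that, with high probability,
$$|\nu(A\times\{y\})|\le\epsilon P(A)/4\quad\text{for all }y\in\{0,1\}\text{ and }A\in\mathcal A\text{ with }P(A)\ge\psi .\tag{9}$$

Divide these sets into at most $2L$ layers $p\le P(A)<2p$, where $p=\psi,2\psi,4\psi,\dots$. Fix a nonempty layer and a member $A_0$ of it. Put $\rho_j=4p2^{-j}$. Let $J$ be the first index with $u:=\rho_J\le10^{-5}\epsilon p$. Then $u/\beta\ge10^{-5}T/2\ge\sqrt T\ge e$, since $T\ge1/c_0$.

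Build a tree of depth $J$ rooted at $A_0$. The children of a node at depth $j$ are the centers given by Lemma 9 for its ball of radius $\rho_j$. There are at most $\exp(Cj^2dL)$ nodes at depth $j$. Each $A$ in the layer has a path $A_0,\dots,A_J$ with $P(A\triangle A_j)\le\rho_j$.

Set $A_{-1}=\emptyset$. The function $\mathbb 1_{A_j\times\{y\}}-\mathbb 1_{A_{j-1}\times\{y\}}$ is bounded by $1$ and has second moment at most $2\rho_j$. Apply Bernstein's inequality to it with failure probability $\exp(-C(j+1)^2\Lambda)$, and take a union bound over nodes and labels. Except with probability $e^{-\Lambda}$, every leaf satisfies
$$|\nu(A_J\times\{y\})|\le C\sum_{j=0}^J\left((j+1)\sqrt{\frac{\rho_j\Lambda}n}+\frac{(j+1)^2\Lambda}n\right)\le\frac{\epsilon p}8 .\tag{10}$$
The last step uses only $(J+1)^3\le C/\epsilon$ and $n\ge C_*\Lambda/(\psi\epsilon^2)$.

To pass from $A_J$ to $A$, use Lemma 10 with $\tau=\min\{\ell,\frac12\log T\}$ and $w=\lceil220un\rceil$. Since $\ell\le L+\log(2\cdot10^5/\epsilon)$,
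$$\frac{\ell^2}\tau\le\ell+\frac{2\ell^2}{\log T}\le C\Big(\frac L\epsilon+\frac{L^2}{\log T}\Big).$$
For large $C_*$ we therefore have $un\ge1$ and $w\ge\max\{\Lambda,6d\ell^2/\tau\}$. Except with probability $e^{-\Lambda}$, every $A$ in the layer then satisfies
$$|\nu(A\times\{y\})-\nu(A_J\times\{y\})|\le50w/n+u\le11051u\le\epsilon p/8 .$$
Summing over layers and both values of $\hat y$, (9) fails with probability at most $8Le^{-\Lambda}\le\delta/(2K)$.

Assume (9). Let $a_y$ and $\hat a_y$ be the true and empirical masses of $A\times\{y\}$. Put $a=a_0+a_1$ and $\hat a=\hat a_0+\hat a_1\ge a/2$. Then
$$|\widehat{\mathrm{cal}}-\mathrm{cal}|=\frac{|(\hat a_1-a_1)a_0-(\hat a_0-a_0)a_1|}{a\hat a}\le\epsilon .\tag{11}$$

Finally, draw $N\ge2n_0/\gamma$ points from $\mathcal D$. A group of mass at least $\gamma$ receives fewer than $n_0$ of them with probability at most $e^{-\gamma N/8}\le\delta/(2K)$. Given their number, its points are independent draws from $\mathcal D_g$. A union bound over the groups completes the proof. ∎

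## Appendix C: Details for Section 3.1

**Scenario 1.** For the upper bound, use $d_\beta\le Cv$ and let $\beta\to0$. The constructions of Appendix A.3 give the lower bound, since the first has VC dimension $v$ and the others have a single predictor.

**Scenario 2.** The zero-one loss lies between two $1$-Lipschitz, $[0,1]$-valued functions of $(2y-1)f(x)$ that differ only where $|f(x)|<1$. Every $\beta$-subpopulation gives that region mass at most $\eta/2$. Apply symmetrization, contraction and McDiarmid's inequality to both functions. With probability at least $1-\eta$, the uniform deviation of the risks is at most $\eta/2+CW/\sqrt m$. Hence $d_\beta=O(W^2)$. Under a hard margin this holds for every $\beta$.

For sharpness, place the points of Appendix A.3 at the vertices of a regular simplex. Scale it so that the RBF kernel equals $1/2$ between distinct vertices. The feature vectors then have the Gram matrix of $(e_x+e_0)/\sqrt2$, where the $e$'s are orthonormal. The vector $\sqrt2\,(2\sum_{x\in A_\theta}e_x-e_0)$ has squared norm $8v+2$. It scores $1$ on $A_\theta$ and $-1$ elsewhere. Projecting it onto the span of the features preserves the scores and does not increase the norm.

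The first construction thus embeds with $v=\lfloor(W^2-2)/8\rfloor$. In the other two, the predictor can be taken constant outside at most two points, and the same calculation bounds its squared norm by $18$. One of these points can be taken outside all groups, where the prediction is irrelevant, so squared norm $10$ suffices.

**Scenario 3.** The trees of Appendix B.3 can be built from $\mathcal H$, $\mathsf G$ and the feature distribution, without the sample. Estimate the label mean of $A$ by the empirical label mean of its leaf $A_J$. By (10) and $P(A\triangle A_J)\le\epsilon p/8$, the empirical mass of $A_J\times\{y\}$ is within $\epsilon P(A)/4$ of the true mass of $A\times\{y\}$. The calculation (11) then applies. Lemma 10 is not used, so the first term of (2) suffices. It is necessary by Appendix A.3.
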